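# In a model of withheld dissent, the discussion log reveals the correct answer once the minority is large enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A discussion can end in an incorrect consensus although some agents started with the correct answer. In the two-answer model of Mansuri et al. (2026), this happens to a small correct minority when the withholding rate $c$ exceeds a critical rate $c^*$. We determine how large the initial minority $k$ of a team of $N$ agents must be for the public log to reveal the answer anyway, without an answer key, private queries, or knowledge of the rates. We assume only a common positive lower bound on each agent's rates of voicing dissent and of net correction. When agents read a fixed number of random peers, four rounds identify the correct answer for $k\gg\sqrt N$, even if all agents have different rates. This size is optimal. For identical agents with $c>c^*$ and fallible reconsideration, a correct minority with $k\ll\sqrt N$ produces asymptotically the same log as an incorrect minority in a second team, however long the discussion runs. For $c\le c^*$, any size $1\ll k\ll N$ suffices. When everyone reads everyone, internalization is uncertain, and the minority shares its rates, the threshold above $c^*$ becomes $N^{\alpha+o(1)}$ for an explicit $\alpha\in(1/2,2/3]$.

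## 1 Introduction

When a discussion ends in the wrong answer, is the right answer lost? Majority voting works when most members are right on their own. In a hidden profile task most of them are wrong, and the group depends on a few informed members (Stasser and Titus, 1985). Discussion is meant to let these members prevail, but it also presses them to conform.

Mansuri et al. (2026) captured this conflict for teams of large language model (LLM) agents. Their agents withhold dissent at rate $c$, internalize a conforming statement at rate $a$, and correct themselves at net rate $\gamma$. A small correct minority dies out when $c$ exceeds $c^*=\gamma/(\gamma+a)$. Their analysis judges a team by its final statements, and their estimates of the rates use an answer key and private queries.

A discussion also leaves a log of who read what and who said what. Correction pulls toward the truth and conformity toward the majority, so the log might separate the two. The difficulty is that a dissenter who falls silent may have been corrected, may have given in, or may still disagree in private. Informed and uninformed agents also need not share their rates, so neither camp can calibrate the other.

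We determine when this difficulty can be overcome in their model, for both protocols that they use.

First, with randomly sampled peers, the critical rate does not limit what can be learned from a minority of size $k\gg\sqrt N$. A signed sum of four reweighted counts identifies the correct answer for every $c<1$ and $\gamma>0$. It does so even when the team goes on to agree unanimously on the wrong answer.

Second, for $1\ll k\ll\sqrt N$, the same rate $c^*$ is the exact limit for every method of reading the log. Up to $c^*$, counting dissent suffices. Above $c^*$, if reconsideration is fallible, internalization can be reinterpreted as correction in a way that reverses the truth and leaves the log almost unchanged.

Third, all-to-all discussion needs a larger minority than sampled discussion. We find the exact exponent when the minority shares its rates, $c>c^*$, $a<1$, and reconsideration is fallible. It tends to $1/2$ as $c$ decreases to $c^*$ and equals $2/3$ for $c$ near one.

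## 2 Mathematical model

### 2.1 Agents and update rules

We use the rules of Mansuri et al. in a finite team and let the rates differ between agents. Each of the $N$ agents holds a private belief about which of two answers is correct. In round 0 every agent states its belief. An observer does not know the truth, so we label the round-0 majority answer 0 and the other answer 1. The $k$ agents who start with 1 are the *minority starters*, where $1\le k<N/2$. The others are the *majority starters*.

In each round $t\ge1$, an agent is shown statements from round $t-1$ under one of two protocols.

- **Sampled peers.** It sees $q$ independent uniform draws from the $N$ statements, with $q\ge3$ odd and fixed. This is the finite version of their mean-field model.
- **All-to-all.** It sees all $N$ statements, with $N$ odd. This is the complete graph of their experiments, with the agent's own statement included.

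If the majority shown differs from its belief, the agent withholds with probability $c$. It then states that majority and adopts it with probability $a$. In every other case it states its belief. It then reconsiders with probability $\rho$ times the share of shown statements that disagree with it. Reconsideration ends on the correct answer with probability $r$, and we call it *fallible* if $r<1$. The net correction rate is $\gamma=\rho(2r-1)$. All random choices are independent.

Let $d$ be the share of 1s shown. An agent that states its belief 0 switches with probability $ud$. One that states its belief 1 switches with probability $v(1-d)$. Here

$$(u,v)=\begin{cases}(\rho r,\ \rho(1-r))&\text{if the minority is correct,}\\ (\rho(1-r),\ \rho r)&\text{if the minority is incorrect.}\end{cases}$$

For $\gamma>0$, the truth is therefore the sign of $u-v$. Any $u,v\ge0$ with $0<u+v\le1$ define a valid agent.

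A team is **$\varepsilon$-regular** if $c_i\le1-\varepsilon$ and $\gamma_i\ge\varepsilon$ for every agent $i$. The rates are otherwise arbitrary and may depend on the initial answers.

The **log** lists all statements and which statements each agent was shown. A **reader** maps the log to an answer. It may use $\varepsilon$, but it sees no beliefs and no rates. We write $K_t$ for the number of 1-statements in round $t$ and set $Y_t=K_t/N$.

### 2.2 Critical withholding rate and the twin team

Define

$$x=1-c,\qquad h=c(1-a),\qquad \lambda=x(1-v),\qquad \mu=xu,\qquad \theta=h+\lambda .$$

Consider an agent that believes 1 and sees only 0s. It withholds and keeps its belief with probability $h$. It speaks and keeps its belief with probability $\lambda$. We have

$$\theta+\mu-1=x(u-v)-ca. \tag{1}$$

For a correct minority, (1) is negative exactly when $c>c^*$. Dissent then decays at the rate $\zeta\in(h,1)$ that solves

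$$\zeta^2=\theta\zeta+\mu. \tag{2}$$

Fix an agent with $\rho>0$, $1/2<r<1$ and $c^*<c<1$. Let $\mathcal T^+$ be the team of $N$ such agents in which the $k$ minority starters are correct. We build a **twin team** $\mathcal T^-$ in which they are incorrect. Its minority starters keep $c$, $a$ and $v$ and have $u'=v/2$. Its majority starters have

$$c'=h,\qquad a'=0,\qquad u'=\frac{\mu}{1-h},\qquad v'=1-\frac{\lambda}{1-h}. \tag{3}$$

These agents have the same $(h,\lambda,\mu)$ as the original ones. They are valid, because $\mu\le\lambda$ gives $u'+v'\le1$. By (1),

$$v'-u'=\frac{1-\theta-\mu}{1-h}=\frac{(\gamma+a)(c-c^*)}{1-h}>0.$$

Thus every agent of $\mathcal T^-$ corrects toward answer 0, and both teams are $\varepsilon$-regular for some $\varepsilon>0$. The twin counts every internalization as a correction. This reverses the truth exactly when $c>c^*$.

For example, take $(c,a,\rho,r)=(0.8,\,0.5,\,1,\,0.8)$. The twin's majority starters have $(c',a',\rho',r')=(0.4,\,0,\,1,\,11/15)$ and the opposite correct answer.

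## 3 Estimation without an answer key

With sampled peers, the inputs to each agent are randomized with known probabilities. We use this to estimate how agents respond to prescribed inputs.

Let $p_i(\mathbf j;\mathbf y)$ be the probability that majority starter $i$ states $y_1,\dots,y_T$ when shown $j_t$ ones in round $t$. Let $\bar p$ be the average over the majority starters. If $n(\mathbf j;\mathbf y)$ of them have this record in the log, we estimate $\bar p$ by

$$\hat p(\mathbf j;\mathbf y)=\frac{n(\mathbf j;\mathbf y)}{(N-k)\,\Omega(\mathbf j)},\qquad \Omega(\mathbf j)=\prod_{t=1}^T\binom q{j_t}Y_{t-1}^{j_t}(1-Y_{t-1})^{q-j_t}.$$

Only linear combinations of the $p_i$ survive averaging over unequal agents. We therefore need a combination whose sign is right for every agent separately. The following two identities, proved in Appendix B.2, provide it:

$$p(1010;0101)-p(1100;0011)-p(110;011)+2p(100;011)=\frac{x^2u\,(u-v)}{q^2}, \tag{4}$$

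$$p(100;001)+p(010;001)-p(110;001)+p(1,q{-}1,0;011)-p(1,q,0;011)=\frac{x\,u\,(u-v)}{q^2}. \tag{5}$$

Internalization cancels, and withholding only scales the result. No input word in (4) contains more than two 1s. About $k^2/N$ agents receive each of its rarest words, which explains the square root below.

Identity (5) uses reconsideration only at dissent shares $0$ and $1/q$. It therefore holds for any reconsideration probability that vanishes without dissent, with $\rho/q$ replaced by its value at $1/q$.

## 4 Results

### 4.1 Sampled peers

**Theorem 1.** *Use sampled peers and fix $q$ and $\varepsilon>0$. There are a constant $C$ and two readers with the following guarantees on every $\varepsilon$-regular team, for all $1\le k<N/2$, whichever answer is correct.*

*(a) The first uses four rounds and errs with probability at most $C\exp(-k^2/(CN))$.*

*(b) The second uses three rounds and errs with probability at most $C\exp(-k^{q+1}/(CN^q))$.*

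Three rounds is the discussion length in the experiments of Mansuri et al. Two rounds do not suffice in general, for any $k$ (Appendix C.3).

For smaller minorities we first treat teams at or below the critical rate.

**Theorem 2.** *Use either protocol, fix $\varepsilon>0$, and let $k\to\infty$ with $k=o(N)$. There is a reader using $T(\varepsilon)$ rounds whose error tends to zero, uniformly over the $\varepsilon$-regular teams in which the minority is incorrect or every agent has $c_i\le c_i^*$.*

The next theorem shows that the condition on $c$ cannot be relaxed. For $a<1$, define

$$\alpha=\frac1{2-\kappa},\qquad \kappa=\min\Bigl\{\frac12,\ \frac{\log\zeta}{\log h}\Bigr\}. \tag{6}$$

**Theorem 3.** *Fix an agent with $\rho>0$, $1/2<r<1$ and $c^*<c<1$. Let $\Delta$ be the total variation distance between the laws of the entire infinite logs of $\mathcal T^+$ and $\mathcal T^-$.*

*(a) In either protocol, if $k=o(N)$, then $\mathcal T^+$ ends in the incorrect consensus with probability tending to one.*

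*(b) With sampled peers, $\Delta\le C(k^2/N)^{1/3}$, where $C$ depends only on the agent and $q$.*

*(c) With all-to-all discussion and $a<1$, $\Delta\to0$ if $k\le N^{\alpha-\eta}$ for a fixed $\eta>0$.*

The error probabilities of any reader on the two teams sum to at least $1-\Delta$. In the range $\sqrt N\ll k\ll N$, Theorems 1(a) and 3(a) give a complete separation. The initial vote is wrong and the final consensus is wrong, yet the reader is right.

### 4.2 All-to-all discussion

All-to-all discussion has no randomized inputs. Its evidence comes from former dissenters who are won back to answer 1. A later return is rarer, but it is also less likely to be mistaken for a long spell of withholding. The exponent (6) balances these effects.

**Theorem 4.** *Use all-to-all discussion, fix $\varepsilon>0$, and let $\sqrt N\le k\le N/5$ with $N\to\infty$. Consider $\varepsilon$-regular teams whose minority starters share their rates. There is one reader whose error tends to zero*

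*(a) uniformly over such teams with an incorrect minority;*

*(b) uniformly over such teams with a correct minority and $k\ge N^{2/3}\log^2N$;*

*(c) on any fixed type of team $\mathcal T^+$ in this class with $a<1$, if $k\ge N^{\alpha+\eta}$ for a fixed $\eta>0$.*

### 4.3 Phase diagram

Fix an agent type. Call a correct minority of size $k$ among such agents *detectable* if, for every $\varepsilon>0$, some reader has vanishing error in both of the following cases:

- on that team;
- on all $\varepsilon$-regular teams with an incorrect minority of size $k$ and common rates within each camp.

The second requirement says that the reader does not spoil a correct vote. Theorems 1–4 give the following.

**Corollary.** *Let $\rho>0$, $1/2<r<1$, $c<1$ and $1\ll k\ll N$. In the last column, also let $a<1$ and fix $\eta>0$.*

| | Sampled peers | All-to-all |
|---|---|---|
| $c\le c^*$ | detectable | detectable |
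| $c>c^*$, detectable if | $k\gg N^{1/2}$ | $k\ge N^{\alpha+\eta}$ |
| $c>c^*$, not detectable if | $k\ll N^{1/2}$ | $k\le N^{\alpha-\eta}$ |

For $(a,\rho,r)=(0.5,1,0.8)$, the critical rate is $6/11$. The exponent $\alpha$ is about $0.58$ at $c=0.8$ and equals $2/3$ at $c=0.95$.

## 5 Related Work

Theories of debate mostly study where the agents' answers end up. Choi et al. (2025) model beliefs as a martingale, and Mansuri et al. (2026) add withholding and correction. The update rules, the flows $u$ and $v$, and the linearization behind $c^*$ are due to the latter. Cui et al. (2025) score whole trajectories with fixed weights and report empirical gains over voting. Shu (2026) finds that debate quickly erases disagreement, and Huang et al. (2026) find that transcripts miss much of what agents hold privately. Our theorems give matching upper and lower thresholds for identifying the truth from a transcript.

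The closest mathematical work is by Jadbabaie et al. (2021) and Tang et al. (2023). They infer fixed private opinions from statements made under social pressure. In our setting beliefs change, and the target is an external truth that most agents reject. Prelec et al. (2017) also recover a correct minority answer, by asking each respondent to predict the answers of others. Our readers ask no additional question.

Three methods come from earlier work. The estimator $\hat p$ is sequential inverse probability weighting (Horvitz and Thompson, 1952; Robins et al., 2000). Comparing response sequences to cancel individual parameters is an idea from panel data (Chamberlain, 1985; Bonhomme, 2012). Matching low-order statistics and bounding collisions is a standard route to testing lower bounds (Valiant, 2011).

## 6 Discussion

In this model, the failure of a discussion and the loss of its information are different events. They share the threshold $c^*$ when the minority is very small. Above $c^*$, the final consensus fails for every sublinear minority, while the log succeeds from a polynomially smaller size. Showing each agent a few random statements, and recording which ones, lowers that size compared with showing everything.

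The results have limits. They concern large teams, and our constants give no useful guarantee for five agents. They assume $\gamma>0$, which Mansuri et al. found to fail on one benchmark. The lower bounds require $r<1$ and a reader that cannot assume the two camps share their rates. The all-to-all threshold is determined only up to a factor $N^{o(1)}$, and Theorem 4 does not cover a minority with unequal rates. The model omits the exchange of evidence, and we have run no experiments on LLM logs.

## A Details of the mathematical model

Let $\mathcal F_t$ be the history through round $t$, including beliefs. Given $\mathcal F_t$, the agents update independently. Let $z_{i,t}$ be the belief of agent $i$ after round $t$, and let $B_t=\sum_i z_{i,t}$. Constants $C$ depend only on the fixed quantities in the statement being proved and may change from line to line.

We use Bernstein's inequality. A sum $X$ of independent $[0,1]$-valued variables with mean $m$ has variance at most $m$ and satisfies

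$$\Pr(|X-m|>s)\le2\exp\Bigl(-\frac{s^2}{2m+2s/3}\Bigr).$$

### A.1 One round

**Lemma 1.** *In either protocol, given $\mathcal F_t$, an agent's probabilities in round $t+1$ are as follows, with absolute implied constants.*

| Current belief | States 1 | Then believes 1 |
|---|---|---|
| 0 | $O(Y_t^2)$ | $uY_t+O(Y_t^2)$ |
| 1 | $x+O(Y_t^2)$ | $\theta+O(Y_t)$ |

*Proof.* The agent sees a majority of 1s with probability at most $4Y_t^2$. This is immediate in the all-to-all protocol. With sampled peers, such a majority requires the number $J$ of 1s to satisfy $J(J-1)\ge(q^2-1)/4$. Since $\mathbb E\,J(J-1)=q(q-1)Y_t^2$, Markov's inequality gives the bound.

Under a majority of 0s, the four probabilities are $0$, $ud$, $x$ and $\theta+xvd$. Finally, $\mathbb E\,d=Y_t$. ∎

### A.2 Decay of dissent

**Lemma 2.** *Consider $\mathcal T^+$ in either protocol. Fix $0<\zeta_0<\zeta<\zeta_1<1$, and let $L\ge1$ satisfy $Lk=o(N)$. Let $\tau$ be the first $t$ with $K_t>Lk\zeta_1^t$. For large $N$:*

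*(i) $\Pr(\tau<\infty)\le C/L$ and $\mathbb E[K_t;\,t\le\tau]\le Ck\zeta_1^t$. On $\{\tau=\infty\}$, all beliefs and statements are eventually 0, almost surely.*

*(ii) If $L\to\infty$, $g\ge2$ and $k\zeta_0^g\to\infty$, then $K_g\ge k\zeta_0^g/C$ with probability tending to one.*

*Proof.* Let $\Phi_t=B_t+(u/\zeta)K_t$. Lemma 1 and (2) give

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]=(\theta+\mu/\zeta)B_t+uK_t+O(Y_t\Phi_t)=(\zeta+O(Y_t))\,\Phi_t .$$

Before $\tau$ we have $Y_t=o(1)$. Hence $\Phi_{t\wedge\tau}/\zeta_1^{t\wedge\tau}$ is a nonnegative supermartingale. It starts below $Ck$ and exceeds $(u/\zeta)Lk$ at time $\tau$. This proves both bounds in (i). It also gives $\mathbb E\sum_{t\le\tau}\Phi_t<\infty$, so $\Phi_t$ is eventually zero when $\tau=\infty$.

The conditional variance of $\Phi_{t+1}$ is $O(\Phi_t)$. Before $\tau$, Chebyshev's inequality therefore bounds the probability of $\Phi_{t+1}<\zeta_0\Phi_t$ by $C/\Phi_t$. Summing over the first time this happens gives $\Phi_{g-2}\ge k\zeta_0^{g-2}$, except with probability $C/L+C/(k\zeta_0^g)$.

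Since $\theta,u>0$, the conditional mean of $B_{g-1}$ is then at least $\Phi_{g-2}/C$. The conditional mean of $K_g$ is at least $xB_{g-1}$. Two more applications of Chebyshev's inequality prove (ii). ∎

Theorem 3(a) follows from (i) by letting $L\to\infty$ slowly.

## B Details of the readers

### B.1 Reweighting

**Lemma 3.** *Use sampled peers. For words of length $T$, $0<\eta\le1$ and $\omega>0$,*

$$\Pr\bigl(\Omega(\mathbf j)\ge\omega,\ |\hat p-\bar p|>\eta\bigr)\le2T\exp\bigl(-\eta^2(N-k)\omega/(5T^2)\bigr).$$

*Proof.* Put $n=N-k$. Let $w_t$ be the $t$-th factor of $\Omega(\mathbf j)$, and let $\Omega_t=w_1\cdots w_t$. The sequence $\Omega_t$ is nonincreasing, and $\Omega_t$ is $\mathcal F_{t-1}$-measurable.

For a majority starter $i$, set $\xi_{i,t}=0$ if its record departs from $(\mathbf j;\mathbf y)$ by round $t$. Otherwise let $\xi_{i,t}$ be the probability that, from belief $z_{i,t}$, it would state the rest of $\mathbf y$ when shown the rest of $\mathbf j$. Define $M_t=\sum_i\xi_{i,t}/(n\Omega_t)$. Then $M_0=\bar p$ and $M_T=\hat p$.

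Given $\mathcal F_{t-1}$, the $\xi_{i,t}$ are independent, lie in $[0,1]$, and have means $w_t\xi_{i,t-1}$. Their sum has mean $n\Omega_tM_{t-1}$. If $M_{t-1}\le2$ and $\Omega_t\ge\omega$, Bernstein's inequality gives

$$\Pr(|M_t-M_{t-1}|>\eta/T\mid\mathcal F_{t-1})\le2\exp\bigl(-\eta^2n\omega/(5T^2)\bigr).$$

Until the first such increment, $M_t\le1+\eta\le2$. A union bound over $t$ finishes the proof. ∎

### B.2 Proof of Theorem 1

**The identities.** Write $e=1/q$. Inputs 0 and 1 both show a majority of 0s, so under these inputs an agent states 1 only if it believes 1. Following the belief round by round gives

$$\begin{aligned}
p(1010;0101)&=ue\,x^2\,[(1-v)h+uve],\\
p(1100;0011)&=ue\,x^2\,(1-v)\,[h+1-ue],\\
p(110;011)&=ue\,x^2\,[1-v+ve],\\
p(100;011)&=ue\,x^2\,(1-v).
\end{aligned}$$

The combination in (4) is $ue\,x^2[uve+(1-v)ue-ve]=x^2u(u-v)e^2$.

The first three terms of (5) are $uehx$, $uex$ and $uex(h+1-ue)$. They contribute $u^2e^2x$. For $j\in\{q-1,q\}$ the majority shown in round 2 is 1, and

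$$p(1,j,0;011)=\bigl[ue\,(1-v(q-j)e)+(1-ue)\,ca\bigr]x .$$

The last two terms of (5) therefore contribute $-uve^2x$.

Let $S$ be the average of (4) or (5) over the majority starters. For a correct minority, $x\ge\varepsilon$ and $u\ge u-v\ge\varepsilon$, so $S\ge\varepsilon^4/q^2$. For an incorrect minority, $S\le0$.

**The weights.** Suppose the minority is correct, so that $v_i<1/2$. Whatever it is shown, a minority starter states 1 in rounds 1 and 2 if three of its own random choices are favorable. It must decline to withhold twice and must not switch in round 1. These events are independent across agents and have probability at least $\varepsilon^2/2$. Hence $K_1,K_2\ge\varepsilon^2k/4$, except with probability $Ce^{-k/C}$.

Let $U_t$ count the majority starters shown only 0s through round $t$. They all believe and state 0. We have $U_0\ge N/2$, and $U_{t+1}$ conditionally dominates a binomial variable with parameters $U_t$ and $(U_t/N)^q$. Hence $Y_0,\dots,Y_3\le1-1/C$, except with probability $Ce^{-N/C}$.

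On these events every input word has $\Omega\ge\omega$. Here $\omega=(k/N)^2/C$ for (4), and $\omega=(k/N)^{q+1}/C$ for (5).

**The reader.** Let $\hat S$ be the combination with $\hat p$ in place of $p$. Output 1 if all its input words have $\Omega\ge\omega$ and $\hat S>\varepsilon^4/(2q^2)$. Otherwise output 0.

In both identities the absolute values of the coefficients sum to 5. Apply Lemma 3 to each term with $\eta=\varepsilon^4/(11q^2)$. Except with probability $Ce^{-N\omega/C}$, either some weight is below $\omega$ or $|\hat S-S|<\varepsilon^4/(2q^2)$. Both cases give output 0 for an incorrect minority. For a correct minority, the first case has probability at most $Ce^{-k/C}$ and the second gives output 1. Since $N\omega\le k$, both bounds follow. ∎

### B.3 Proof of Theorem 2

Define

$$Q_t^{(n)}=\sum_iz_{i,t}\,x_i\theta_i^n,\qquad f_n=\frac1N\sum_i\mu_i\theta_i^n .$$

By Lemma 1, $B_t+K_t=O_p(k)$ for each fixed $t$. The error terms in that lemma then total $O_p(k^2/N)$, and conditional fluctuations are $O_p(\sqrt k)$. Uniformly over teams, we obtain

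$$K_{t+1}=Q_t^{(0)}+o_p(k),\qquad Q_{t+1}^{(n)}=Q_t^{(n+1)}+f_nK_t+o_p(k).$$

Therefore, for $t\ge1$,

$$K_t=Q_0^{(t-1)}+\sum_{s=0}^{t-2}f_{t-2-s}K_s+o_p(k). \tag{7}$$

Let $V_T=\sum_{t=0}^TK_t$.

If the minority is incorrect, then $1-\theta_i\ge x_iv_i$, $v_i\ge\varepsilon$ and $u_i/v_i\le1-\varepsilon$. Thus $\sum_nQ_0^{(n)}\le k/\varepsilon$ and $\sum_nf_n\le1-\varepsilon$. Summing (7) gives $V_T\le2k/\varepsilon^2+o_p(k)$ for every fixed $T$.

If the minority is correct and all $c_i\le c_i^*$, then $\theta_i\ge1-\mu_i$ by (1), and $\mu_i\ge\varepsilon^2$. Choose $n$ with $F:=1-(1-\varepsilon^2)^n\ge1-\varepsilon^2/8$. Then $\sum_{m<n}f_m\ge F$, and (7) gives

$$V_{T+n+1}\ge k+FV_T+o_p(k).$$

A bounded number of iterations yields $V_T\ge4k/\varepsilon^2+o_p(k)$ for some $T=T(\varepsilon)$. The reader outputs 1 exactly when $V_T>3k/\varepsilon^2$. ∎

### B.4 Proof of Theorem 4

Write $\ell=\log N$. In this proof, unindexed rates are those of the minority starters. Among these agents:

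- $m_g$ counts those whose statements in rounds $1,\dots,g$ are $1,0,\dots,0$;
- $n_g$ counts those of the $m_g$ who state 1 in round $g+1$;
- $n'$ counts those who state $0,1$ in rounds 1 and 2.

Since $K_1\le k$, the majority shown in both of these rounds is 0. The counts $m_1$, $n'$ and $n_1$ are binomial with means $kx$, $khx$ and $kx^2(1-v(1-Y_0))$. With probability tending to one, the estimates

$$\hat x=\frac{m_1}k,\qquad \hat h=\frac{n'}{m_1},\qquad \hat v=\frac{1-kn_1/m_1^2}{1-Y_0}$$

are all within $O(\ell/\sqrt k)$ of $x$, $h$ and $v$. If $m_1=0$, the reader outputs 0.

Call $g\in\{1,\dots,N\}$ *admissible* if $K_1,\dots,K_{g+1}<N/2$. Define

$$D_g=n_{g+1}-\hat hn_g-\hat v\,Y_g(\hat xm_g-n_g),\qquad E_g=\sqrt{1+n_g+n_{g+1}}+Y_g\sqrt k .$$

The reader outputs 1 if $\hat v<\varepsilon/2$ or if $D_g>\ell^2E_g$ for some admissible $g$. Otherwise it outputs 0.

**The statistic.** Of the $m_g$ agents, let $H_g$ believe 1 after round $g$, and let $G_g=m_g-H_g$. While the majority is 0, the counts $n_g$, $H_{g+1}$ and $n_{g+1}$ are conditionally sums of independent indicators. Their respective means are

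$$xH_g,\qquad hH_g+uY_gG_g,\qquad xH_{g+1}.$$

By Bernstein's inequality, such a count $X$ is within $C(\sqrt{\ell X}+\ell)$ of its mean except with probability $2N^{-4}$. Take a union bound over $g$. Since $x\ge\varepsilon$, we also get $H_{g+1}\le C(n_{g+1}+\ell)$. Hence, for all admissible $g$,

$$n_{g+1}-hn_g=xuY_gG_g+O\bigl(\ell\sqrt{1+n_g+n_{g+1}}\bigr),\qquad \hat xm_g-n_g=xG_g+O(\ell\sqrt k).$$

Also $(\hat h-h)n_g=O(\ell\sqrt{n_g})$, because $n_g\le k$. Thus, with probability tending to one, every admissible $g$ satisfies

$$D_g=x(u-v)\,Y_gG_g+O(\ell E_g). \tag{8}$$

**(a)** An incorrect minority has $v\ge\varepsilon$ and $u<v$. By (8), neither condition for output 1 holds when $N$ is large.

**(b)** If $v<\varepsilon/4$, the first condition holds. Otherwise take $g=1$. It is admissible with probability tending to one, because $K_2\le B_1\le(2+o_p(1))k$ and $k\le N/5$.

The count $G_1$ is binomial with mean $kxv(1-Y_0)$, and $K_1=m_1$. The main term of (8) is therefore at least $k^2/(CN)$ with probability tending to one. Meanwhile $E_1\le C\sqrt k$. Since $k^{3/2}\ge N\ell^3$, the second condition holds.

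**(c)** By (b), we may assume $\kappa<1/2$ and $k\le N^{2/3}\ell^2$. Then $\zeta=h^\kappa$, and $W:=k^{2-\kappa}/N\ge N^\eta$. Put $\eta'=\min(\eta,\kappa)/4$ and

$$g=\Bigl\lceil\frac{\log k}{\log(1/h)}\Bigr\rceil,\qquad \zeta_0=h^{\kappa+\eta'},\qquad \zeta_1=h^{\kappa-\eta'},\qquad L=\ell .$$

By Lemma 2, with probability tending to one, $g$ is admissible and $K_g\ge k^{1-\kappa-\eta'}/C$.

Before $\tau$, the expected number of the $G_1$ agents who are won back is at most $k\sum_tLk\zeta_1^t/N=o(k)$. Hence $G_g\ge k/C$ with probability tending to one. The main term of (8) is then at least $Wk^{-\eta'}/C$.

The recursion for the mean of $H_g$, together with $h<\zeta_1$, gives

$$\mathbb E[H_g+H_{g+1};\,\tau=\infty]\le Ckh^g+CL(k^2/N)\zeta_1^g\le C\ell\,Wk^{\eta'} .$$

By Markov's inequality, $n_g+n_{g+1}\le\ell^2Wk^{\eta'}$ with probability tending to one. Now $\sqrt W\,k^{-3\eta'/2}\ge N^{\eta/8}$ and $\ell^2Y_g\sqrt k=o(Y_gG_g)$. The main term of (8) therefore dominates $\ell^2E_g$. ∎

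## C Details of the lower bounds

In both protocols, the log determines every agent's inputs. The probability of a finite log is therefore a sampling factor, common to both teams, times one factor for each agent. That factor is the probability of the agent's statements when its inputs are held fixed.

### C.1 Proof of Theorem 3(b)

Say that a *collision* occurs if a minority starter is ever shown a 1, or if a majority starter is shown two 1s in total. We first show that a log without collisions has the same probability under both teams.

A minority starter that sees only 0s never uses $u$. Its factor is the same in both teams.

A majority starter states 0 up to and including the round in which it sees its single 1, if there is one. Afterwards it sees only 0s, so a return to belief 0 is permanent. Its first 1-statement comes $g$ rounds later with probability $\mu h^{g-1}/q$. After each 1-statement, the next comes $g$ rounds later with probability $\lambda h^{g-1}$, independently of the past. Its factor thus depends only on $(h,\lambda,\mu)$, which (3) preserves.

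It follows that $\Delta$ is at most the probability of a collision under $\mathcal T^+$. We may assume that $k^2<N$ and that $N$ is large. Apply Lemma 2 with $L=(N/k^2)^{1/3}$.

In a round $t+1\le\tau$, each draw is a 1 with conditional probability at most $Lk\zeta_1^t/N$. For one agent these bounds sum to at most $p_0=qLk/((1-\zeta_1)N)$. Through round $\tau$, the agent therefore sees a 1 with probability at most $p_0$ and two 1s with probability at most $p_0^2$. Hence

$$\Delta\le C/L+kp_0+Np_0^2\le C(k^2/N)^{1/3}.\qquad∎$$

### C.2 Proof of Theorem 3(c)

Choose $0<\sigma<\kappa/(1-\kappa)$ so close to the upper limit that $(1+\sigma)/(2+\sigma)>\alpha-\eta$. Then $\sigma<1$ and $\zeta^{1+\sigma}<h^\sigma$. Choose $\zeta_1\in(\zeta,1)$ with $\zeta_1^{1+\sigma}<h^\sigma$.

Fix $L$ and stop the log at the time $\tau$ of Lemma 2. For $t\le\tau$, the share of 1s shown in round $t$ satisfies

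$$d_t\le D\zeta_1^t,\qquad D=\frac{Lk}{N\zeta_1}\to0 .$$

In particular, the majority shown is 0.

Given the log through round $t-1$, the statements in round $t$ are independent, by the factorization above. Let $\pi$ and $\pi'$ be the conditional probabilities that a given agent states 1 under $\mathcal T^+$ and $\mathcal T^-$. We derive one formula for both.

Let $s<t$ be the last round in which the agent stated 1, or $s=0$ if there is none. Hold the inputs fixed and condition on its statements through round $s$. Let $S_m$ be the probability that it states 0 in rounds $s+1,\dots,m-1$. Let $\phi_m$ be the probability that it does so and then states 1 in round $m$. Its conditional probability in round $t$ is $\phi_t/S_t$.

Of the mass $S_m$, the part $\phi_m/x$ believes 1 at the start of round $m$. Therefore

$$\phi_{m+1}=(h-ud_m)\phi_m+\mu d_mS_m,\qquad S_{m+1}=S_m-\phi_m,\qquad S_{s+1}=1. \tag{9}$$

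The initial value is $\phi_{s+1}=f(1+O(D))$. Here $f=\lambda$ if $s\ge1$. If $s=0$, then $f=x$ for a minority starter and $f=0$ for a majority starter. In each case $f$ is the same in both teams. So are

$$A_m=fh^{m-s-1},\qquad \bar S_m=1-\sum_{s<l<m}A_l,\qquad R_m=\sum_{s<l<m}d_l\,\bar S_l\,h^{m-1-l}.$$

In terms of the original rates, $\bar S_m\ge1-x/(1-h)=ca/(1-h)>0$. Also $R_m\le CD\zeta_1^m$, because $h<\zeta_1$.

Since $h>0$ and $\sum_ld_l=O(D)$, any product of $n$ consecutive factors $h-ud_l$ equals $h^n(1+O(D))$. Solving (9) with $S_l\le1$ gives $\phi_m=A_m(1+O(D))+O(D\zeta_1^m)$. Summing gives $S_m=\bar S_m(1+O(D))$. Substituting this back into (9), we obtain

$$\pi=(1+O(D))\,\frac{A_t+\mu R_t}{\bar S_t},\qquad \pi'=(1+O(D))\,\frac{A_t+\mu'R_t}{\bar S_t}.$$

For a majority starter, $\mu'=\mu$. For a minority starter, $\mu$ and $\mu'$ are positive constants and $A_t\ge\lambda h^t$. In both cases $\pi'\le1-h$, and $\pi=0$ if $\pi'=0$.

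The Kullback–Leibler divergence between the two Bernoulli laws is at most $(\pi-\pi')^2/(\pi'(1-\pi'))$. For a majority starter this is at most $CD^2\pi$. For a minority starter it exceeds that bound by at most

$$\frac{CR_t^2}{A_t+R_t}\le CR_t^{1+\sigma}A_t^{-\sigma}\le CD^{1+\sigma}\Bigl(\frac{\zeta_1^{1+\sigma}}{h^\sigma}\Bigr)^t .$$

This is summable in $t$. The sum of $\pi$ over the agents is the conditional mean of $K_t$. By the chain rule and Lemma 2(i), the divergence between the stopped logs is at most

$$CD^2\sum_t\mathbb E[K_t;\,t\le\tau]+CkD^{1+\sigma}\le CkD^{1+\sigma}=O\Bigl(\frac{k^{2+\sigma}}{N^{1+\sigma}}\Bigr)\to0,$$

uniformly in the time horizon. By Pinsker's inequality, their total variation distance tends to zero. Thus $\limsup\Delta\le\limsup\Pr(\tau<\infty)\le C/L$. Letting $L\to\infty$ completes the proof. ∎

### C.3 Two rounds do not suffice

Take identical agents with $c<1$, a correct minority, and $0<v<u<1/2$. Form a second team by changing $v$ to $1/2$ for the majority starters and $u$ to $v/2$ for the minority starters. All these agents are valid and correct toward answer 0.

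The statements in rounds 1 and 2 involve reconsideration only through the beliefs after round 1. Those beliefs do not depend on $v$ for a majority starter or on $u$ for a minority starter. The first two rounds therefore have the same law in both teams, for every $k$ and in either protocol. ∎
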